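# A short proof that neural task complexity bounds neural dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial-averaged recordings of many neurons often occupy few dimensions. Gao et al. explained this with a theorem: the dimensionality $D$, measured by the participation ratio, exceeds neither the number of recorded neurons nor the neural task complexity (NTC). Their proof passes through a chain of modified correlation matrices and the asymptotic spectral theory of Toeplitz matrices. How much of this is needed? We show that the NTC bound follows from expanding one square. For any nonzero dataset on a regular grid of task conditions, $1/D-1/\mathrm{NTC}$ is exactly the mean squared error of the factorized correlation model that defines the NTC. A Riemann sum then bounds the NTC by task volume over correlation volume, with the original constant. As in the original, this last expression is asymptotic: it assumes fixed correlation profiles, fine sampling, and parameter ranges much longer than the correlation lengths. The proof computes no eigenvalues and relies on no cited result.

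## 1 Introduction

Why should a hundred neurons, recorded during a simple task, explore only a handful of dimensions? An influential answer was announced in [Gao and Ganguli, 2015] and developed in [Gao et al., 2017]: a task of limited extent, encoded smoothly, leaves room for only so many distinct activity patterns. The main theorem of the latter paper, its Eqs. (1) and (2), makes this quantitative. It states that $D\le\min\{M,\mathrm{NTC}\}$, where $M$ is the number of recorded neurons and the NTC is, up to an explicit constant, the number of correlation cells that fit inside the task.

The original argument is the only proof of the general bound known to us. It alters the correlation matrix in stages, averaging along diagonals and then projecting blocks onto other blocks, and checks that no stage lowers the dimensionality. It evaluates the final matrix using the eigenvalues of Kronecker products, a limit theorem for Toeplitz spectra [Gray, 1972], and two Fourier integrals.

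Two observations replace this argument. First, $1/D$ is the mean squared overlap between the activity patterns at two random task conditions. Second, the equation defining the NTC already says that a certain model of this overlap is orthogonal to its own error. We can therefore compare the model directly with the raw data, without computing or comparing the dimensionality of any intermediate matrix.

The ingredients have precedents. The theorem, the recursive factorization and its interpretation by projections all belong to [Gao et al., 2017], whose Eq. (18) is the first observation in matrix notation. Averages over pairs of conditions are also used in [Chun et al., 2025]. Fitting one Kronecker factor with the other held fixed is a standard least squares problem [Van Loan and Pitsianis, 1993], and $D\le M$ is a form of the bound of [Welch, 1974]. Counting pairs at each lag is the classical route to effective sample sizes [Bayley and Hammersley, 1946, Bretherton et al., 1999]. The closest recent work is [Zhao et al., 2026, Eqs. (12)–(15)]. For stationary random networks, within a mean-field approximation, it writes inverse dimensionality as a lag-weighted integral of the squared autocorrelation plus a fluctuation term. The contribution here is the direct proof, through an exact identity that holds for nonstationary data and any number of task parameters.

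We first fix notation and state the theorem, and then examine the gap in the bound. The proof occupies Secs. II and III of the supplementary material.

## 2 Viewing a dataset through random pairs of task conditions

Consider a task with $K$ parameters. Parameter $k$ takes $n_k$ equally spaced values with spacing $\delta_k$, so its range is $L_k=n_k\delta_k$. We index these values by $\{1,\dots,n_k\}$ for an interval, such as time, or by the integers modulo $n_k$ for a circle, such as reach angle. A condition $a$ is a point of the product grid. A dataset assigns to each condition a pattern $\mathbf x(a)\in\mathbb R^M$, and we assume these patterns are not all zero.

Let $A$ and $B$ be independent, uniformly random conditions, and let $\langle\cdot\rangle$ denote the average over them. Put $Q_{ij}=\langle x_i(A)x_j(A)\rangle$. For mean-subtracted data this is the neuronal covariance matrix, although the proof does not need mean subtraction. The dimensionality is its participation ratio,

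$$
D=\frac{(\operatorname{Tr}Q)^2}{\operatorname{Tr}Q^2}=\frac{\big(\sum_i Q_{ii}\big)^2}{\sum_{i,j}Q_{ij}^2}. \tag{1}
$$

Rescaling the data changes neither $D$ nor the NTC defined below, so we take $\operatorname{Tr}Q=\langle\|\mathbf x(A)\|^2\rangle=1$.

The random pair has an *overlap* $Z=\mathbf x(A)\cdot\mathbf x(B)$ and a *lag* $S=B-A$. Because the grid is a product, the coordinates $S_1,\dots,S_K$ are independent. Counting pairs gives their distributions:

$$
p_k(s)=\begin{cases}(1-|s|/n_k)/n_k, & |s|<n_k \quad\text{(interval)},\\[2pt] 1/n_k, & -n_k/2<s\le n_k/2\quad\text{(circle)}.\end{cases} \tag{2}
$$

The autocorrelation $f(s_1,\dots,s_K)$ is the mean overlap among pairs with lag $(s_1,\dots,s_K)$. By the normalization, $f(0,\dots,0)=1$.

## 3 Neural task complexity as a bound on dimensionality

For intuition, take one trajectory of duration $T$ and correlation time $\tau\ll T$. Two random times fall within $\tau$ of each other with probability of order $\tau/T$, and their overlap is then of order one. So the mean squared overlap, which is $1/D$, should be at least of order $\tau/T$.

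In general, Gao et al. extract from $f$ one correlation function $g_k$ per parameter. Starting from $H_0=1$, define for $k=1,\dots,K$

$$
g_k(s)=\frac{\big\langle H_{k-1}\,f(S_1,\dots,S_{k-1},s,0,\dots,0)\big\rangle}{\langle H_{k-1}^2\rangle},
\qquad H_k=H_{k-1}\,g_k(S_k). \tag{3}
$$

The proof will show that the denominators are positive. The product $H=H_K=\prod_k g_k(S_k)$ is a stationary, factorized model of the overlap $Z$. The NTC is the product of the participation ratios of the $n_k\times n_k$ matrices with entries $g_k(b-a)$:

$$
\mathrm{NTC}=\prod_{k=1}^K\frac{g_k(0)^2}{\langle g_k(S_k)^2\rangle}. \tag{4}
$$

One may also discard long-range correlations. Let $g_k^*$ be $g_k$ with its values at any chosen set of nonzero lags, possibly empty, replaced by zero. Let $\mathrm{NTC}^*$ be the corresponding product (4).

**Theorem** (the bound of [Gao et al., 2017], with an exact remainder).

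*(i) Every nonzero dataset on the grid satisfies*

$$
D\le\min\{M,\mathrm{NTC}\}\le\min\{M,\mathrm{NTC}^*\}, \tag{5}
$$

*and*

$$
\frac1D=\frac1{\mathrm{NTC}}+\big\langle (Z-H)^2\big\rangle. \tag{6}
$$

*(ii) Fix $K$ and piecewise continuous profiles $\phi_k:\mathbb R\to\mathbb R$ with $0<\int\phi_k^2<\infty$. Suppose that $g_k^*(s)=\phi_k(s\delta_k/\lambda_k)$ for correlation lengths $\lambda_k$. Then, as $\delta_k/\lambda_k\to0$ and $\lambda_k/L_k\to0$ for every $k$,*

$$
D\le \mathrm{NTC}^*\le(1+o(1))\;C\,\frac{\prod_k L_k}{\prod_k\lambda_k},
\qquad C=\prod_{k=1}^K\frac1{\int\phi_k(u)^2\,du}. \tag{7}
$$

*The second inequality is an asymptotic equality if each $\phi_k(u)^2$ lies below an integrable nonincreasing function of $|u|$.*

The three profiles tabulated by Gao et al. meet all these conditions. The Gaussian $e^{-u^2}$ contributes a factor $\sqrt{2/\pi}$ to $C$. The exponential $e^{-|u|}$ contributes $1$. The power law $(1+|u|/\alpha)^{-\beta}$, with $\alpha>0$ and $\beta>1/2$, contributes $(2\beta-1)/(2\alpha)$. For reaches of duration $T$ in all directions, with Gaussian correlation lengths $\tau$ in time and $\Delta$ in angle, the leading term of (7) is their $4T/(\tau\Delta)$.

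## 4 The gap between dimensionality and its bound

Since $1/D=\langle Z^2\rangle$ (Sec. II.I), Eq. (6) can be written as

$$
\frac{D}{\mathrm{NTC}}=1-\frac{\langle(Z-H)^2\rangle}{\langle Z^2\rangle}. \tag{8}
$$

Thus $D/\mathrm{NTC}$, with the NTC computed from (4), is the fraction of the mean squared overlap that the model explains.

This settles the case of equality. If $D=\mathrm{NTC}$, then $Z=H$, so the overlaps are stationary and factorized. Conversely, suppose $Z=\prod_k\gamma_k(S_k)$, with the factors scaled so that $\gamma_k(0)=1$. Then (3) returns $g_k=\gamma_k$, so $Z=H$ and $D=\mathrm{NTC}$. This converse appears in [Gao et al., 2017, Sec. IV.II].

For a small example with a gap, take two interval parameters with two values each, and the mean-zero patterns

$$
\mathbf x(1,1),\ \mathbf x(2,1)=\tfrac12\big(\sqrt3,\pm1,0\big),\qquad
\mathbf x(1,2),\ \mathbf x(2,2)=\tfrac12\big(-\sqrt3,0,\pm1\big).
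$$

Here $Q=\operatorname{diag}(3/4,1/8,1/8)$ and $D=32/19$. The recursion gives $g_1(\pm1)=1/2$ and $g_2(\pm1)=-9/10$, and (6) reads

$$
\frac{190}{320}=\frac{181}{320}+\frac{9}{320}.
$$

## 5 Discussion

### 5.1 Where the saving comes from

The table lists the steps of the original proof and what becomes of each.

| Step in [Gao et al., 2017] | Here |
|---|---|
| Equality of the neuron and task spectra (II.III) | Interchange of finite sums |
| Jensen's inequality and the best stationary approximation (III.II, III.III) | Not needed |
| Norm decrease under successive block projections (III.IV) | One expanded square |
| Eigenvalues of a Kronecker product (III.IV) | Independence of the lags |
| Toeplitz limit theorem and two Fourier integrals (II.IV) | Not needed |
| Passage from a sum to an integral (II.IV) | Kept, and applied directly to (4) |

Avoiding the Fourier transform also removes the original assumption that the correlations are absolutely summable. Power laws with $1/2<\beta\le1$ are therefore covered.

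### 5.2 What is exact and what is asymptotic

Part (i) holds at every grid size, with no assumption of smoothness or stationarity. Part (ii) concerns the regime $\delta_k\ll\lambda_k\ll L_k$ in which Gao et al. derive their closed form. Some such restriction is necessary: the closed form falls below $1$ for very short tasks, whereas $D\ge1$. They note this underestimate in their Sec. II.V.

Their separate scaling law for recovering neural geometry, their Eq. (3), is adapted from existing random projection theorems and is not treated here.

## 6 Methods: correspondence with the original definitions

The function $f$ is the diagonal average in Eqs. (19) and (21) of [Gao et al., 2017], and our recursion (3) is their Eq. (24). Our Eq. (4), with optional truncation, is the product of participation ratios prescribed in their Secs. III.IV and III.V. Discarding every nonzero lag gives $\mathrm{NTC}^*=\prod_k n_k$, their bound for discrete stimuli.

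Their Eq. (24) does not display the weights in its averages. The accompanying text defines each step as a projection of matrix blocks, which counts each lag as often as it occurs. These are the weights (2).

On a circle the weights are equal. On an interval, the exact bound can fail if they are replaced by equal weights. In the example of Sec. 4, equal weights would give $g_2(\pm1)=-1$ and the false bound $32/19\le8/5$. Sec. IV.I gives the bound that holds for other weights.

---

# Supplementary Materials

## I Introduction

Sec. II proves part (i) of the theorem, and Sec. III proves part (ii). Sec. IV treats two variations in how the NTC is computed and is not needed for the theorem.

## II The exact bound from a single square

### II.I Inverse dimensionality is a mean squared overlap

Since $A$ and $B$ are independent and $\operatorname{Tr}Q=1$,

$$
\langle Z^2\rangle=\sum_{i,j}\langle x_i(A)x_j(A)\rangle\,\langle x_i(B)x_j(B)\rangle=\sum_{i,j}Q_{ij}^2=\frac1D. \tag{9}
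$$

The $M$ diagonal entries of $Q$ sum to $1$, so their squares sum to at least $1/M$. Hence $D\le M$.

### II.II The model is orthogonal to its own error

Multiply the definition of $g_k(s)$ in (3) by $\langle H_{k-1}^2\rangle\,g_k(s)\,p_k(s)$ and sum over $s$. Since $S_k$ is independent of $S_1,\dots,S_{k-1}$, the result is

$$
\langle H_k^2\rangle=\big\langle H_k\,f(S_1,\dots,S_k,0,\dots,0)\big\rangle. \tag{10}
$$

For $k<K$, the two sides of (10) are the denominator and numerator of $g_{k+1}(0)$. Starting from $g_1(0)=f(0,\dots,0)=1$, induction therefore gives $g_k(0)=1$ for all $k$. At each step the denominator is positive, because $H_k=1$ when $S=0$. By (4) and independence, $\langle H^2\rangle=1/\mathrm{NTC}$.

For $k=K$, Eq. (10) reads $\langle H^2\rangle=\langle Hf(S)\rangle$. Among pairs with a given lag $s$, the model $H$ is constant and $Z$ has mean $f(s)$. Hence

$$
\langle HZ\rangle=\langle Hf(S)\rangle=\langle H^2\rangle=\frac1{\mathrm{NTC}}. \tag{11}
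$$

### II.III Expanding the square

By (9) and (11),

$$
0\le\langle(Z-H)^2\rangle=\langle Z^2\rangle-2\langle HZ\rangle+\langle H^2\rangle=\frac1D-\frac1{\mathrm{NTC}}.
$$

This is (6), and it gives $D\le\mathrm{NTC}$. Truncation leaves the numerators in (4) unchanged and cannot increase the denominators, so $\mathrm{NTC}\le\mathrm{NTC}^*$. This proves part (i). ∎

## III Counting lags gives the volume formula

Since $1/\mathrm{NTC}^*=\prod_k\langle g_k^*(S_k)^2\rangle$, it suffices to treat one parameter. Drop the index $k$ and put $\epsilon=\delta/\lambda$, so that $L/\lambda=n\epsilon$.

Fix $R>0$. Eventually $R\lambda<L/2$. By (2), every integer $s$ with $|s|\epsilon\le R$ is then a possible lag, and $np(s)\ge1-R\lambda/L$. Also, $np(s)\le1$ for every lag. Therefore

$$
\Big(1-\frac{R\lambda}{L}\Big)\,\epsilon\!\sum_{|s|\epsilon\le R}\!\phi(s\epsilon)^2
\;\le\;\frac L\lambda\,\langle g^*(S)^2\rangle
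\;\le\;\epsilon\sum_{s\in\mathbb Z}\phi(s\epsilon)^2. \tag{12}
$$

The left side tends to $\int_{-R}^R\phi^2$, by convergence of Riemann sums. Since $R$ is arbitrary, the middle term has lower limit at least $\int\phi^2$. Taking reciprocals and multiplying over $k$ gives (7).

If $\phi(u)^2\le\psi(|u|)$ with $\psi$ integrable and nonincreasing, the terms with $|s|\epsilon>R$ contribute at most $2\int_{R-\epsilon}^\infty\psi$ to the right side of (12). That side then tends to $\int\phi^2$, which gives the asymptotic equality. This proves part (ii). ∎

The lower bound in (12) uses only lags within $R$ correlation lengths. So (7) also holds if $g^*$ matches the profile only on a central window whose width, in correlation lengths, tends to infinity.

## IV Variations in the computation of neural task complexity

### IV.I Other weights on the lags

Let $w_k$ be any probability distribution on the possible lags of parameter $k$, with $w_k(0)>0$. Run (3) with these distributions in place of the $p_k$, and call the resulting factors $\tilde g_k$. The derivation of (10) is unchanged, and gives

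$$
\sum_{s_1,\dots,s_K} f(s_1,\dots,s_K)\prod_k w_k(s_k)\tilde g_k(s_k)=\prod_k\sum_s w_k(s)\tilde g_k(s)^2 .
$$

The left side is $\langle ZW\rangle$, where $W=\prod_k\tilde g_k(S_k)w_k(S_k)/p_k(S_k)$. Cauchy–Schwarz and (9) give $\langle ZW\rangle^2\le\langle W^2\rangle/D$, that is,

$$
D\le\prod_k\frac{\sum_s w_k(s)^2\,\tilde g_k(s)^2/p_k(s)}{\big(\sum_s w_k(s)\,\tilde g_k(s)^2\big)^2}. \tag{13}
$$

If each $w_k$ is proportional to $p_k$ on a window and zero outside it, the right side is exactly the NTC obtained by truncating $f$ to those windows before factorizing.

If instead $w_k$ is uniform on $|s|\le r_k<n_k/2$, the $k$th factor in (13) is at most

$$
\frac{n_k}{(1-r_k/n_k)\sum_{|s|\le r_k}\tilde g_k(s)^2}.
$$

Suppose $\tilde g_k$ has profile $\phi_k$ on this window and $\delta_k\ll\lambda_k\ll r_k\delta_k\ll L_k$. The Riemann sum of Sec. III then gives the same asymptotic bound on $D$ as (7).

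### IV.II Fitted profiles

In practice a profile is fitted to $g_k$ and does not match it exactly. Take profiles and limits as in part (ii), and put

$$
\Phi_k=\phi_k(S_k\delta_k/\lambda_k),\qquad c_k=\frac{\langle g_k(S_k)\Phi_k\rangle}{\langle\Phi_k^2\rangle}.
$$

The number $c_k$ is the least squares amplitude of the fit, and equals $1$ for an exact fit. Cauchy–Schwarz gives $\langle g_k(S_k)^2\rangle\ge c_k^2\langle\Phi_k^2\rangle$. If no $c_k$ vanishes, applying the lower bound in (12) to $\langle\Phi_k^2\rangle$ yields

$$
D\le(1+o(1))\;C\prod_{k=1}^K\frac{L_k}{c_k^2\,\lambda_k},
$$

with no further assumption on the shape of the measured correlations.

## References

[Bayley and Hammersley, 1946] Bayley, G. V. and Hammersley, J. M. (1946). The "effective" number of independent observations in an autocorrelated time series. *Supplement to the Journal of the Royal Statistical Society*, 8(2):184–197.

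[Bretherton et al., 1999] Bretherton, C. S., Widmann, M., Dymnikov, V. P., Wallace, J. M., and Bladé, I. (1999). The effective number of spatial degrees of freedom of a time-varying field. *Journal of Climate*, 12:1990–2009.

[Chun et al., 2025] Chun, C., Canatar, A., Chung, S., and Lee, D. (2025). Estimating dimensionality of neural representations from finite samples. arXiv:2509.26560.

[Gao and Ganguli, 2015] Gao, P. and Ganguli, S. (2015). On simplicity and complexity in the brave new world of large-scale neuroscience. *Current Opinion in Neurobiology*, 32:148–155.

[Gao et al., 2017] Gao, P., Trautmann, E., Yu, B., Santhanam, G., Ryu, S., Shenoy, K., and Ganguli, S. (2017). A theory of multineuronal dimensionality, dynamics and measurement. bioRxiv, doi:10.1101/214262.

[Gray, 1972] Gray, R. M. (1972). On the asymptotic eigenvalue distribution of Toeplitz matrices. *IEEE Transactions on Information Theory*, 18(6):725–730.

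[Van Loan and Pitsianis, 1993] Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, pages 293–314. Kluwer.

[Welch, 1974] Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3):397–399.

[Zhao et al., 2026] Zhao, Z., Pasek, M. J., and Nemenman, I. M. (2026). Random neural networks match observed dimensionality of neural population recordings and motivate stronger experimental tests. arXiv:2605.26551.
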